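# The rarity of instability in Gaussian elimination is limited by lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trefethen has shown that when Gaussian elimination with partial pivoting is applied to an $n\times n$ matrix of independent standard normal entries, the corner entry $u_{nn}$ exceeds $n^{1/2+\alpha}$ with probability smaller than any power of $n$. We ask how much smaller a better pivoting rule could make this probability. A row pivoting rule has *lookahead* $b$ if it chooses each pivot knowing only the columns already eliminated and the next $b$. For fixed $\alpha>0$ and $\log^3n\le b\le\min(n^{\alpha/2},n/\log^2n)$, we prove that the least probability attainable by such a rule is $\exp(-\Theta(b\log^2n\,\log\log n))$. The lower bound holds for the growth factor too. For bounded $b$ it takes the form $\exp(-O(\log^2n\,(\log\log n)^2))$, which improves on the bound $\exp(-O(\log^3n))$ of Spielman and Yu even for partial pivoting.

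**Key words.** Gaussian elimination, growth factor, pivoting, lookahead, random matrix

## 1. Introduction

Since Wilkinson [16], the stability of Gaussian elimination has been measured by the growth factor $\rho$. With partial pivoting, $\rho$ can reach $2^{n-1}$, yet for random matrices it is hardly ever much larger than $n^{1/2}$. Experiments long suggested that the tail of its distribution decays exponentially [4, 14].

Much of this picture has now been made rigorous. Huang and Tikhomirov [7] proved a polynomial bound with high probability. Trefethen [13] showed that for every $\alpha>0$, the corner entry $u_{nn}$ of the factor $U$ exceeds $n^{1/2+\alpha}$ with probability smaller than any power of $n$, and Urschel [15] proved the same for $\rho$. Such events are called exponentially unlikely in [13]. The decay is not literally exponential, however. Spielman and Yu [11] showed that for partial pivoting, $\rho\ge t\sqrt n$ has probability at least $\exp(-710\log^2t\,\log n)$, for $t$ ranging from $100\log n$ to an exponential in $n$.

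Is this a defect of partial pivoting that a better rule would cure? The proof in [11] relies on knowing that the largest entry will be chosen. Another rule might watch for growth and steer away from it, or inspect a whole panel of columns before committing itself, as tournament pivoting [5] and panel rank revealing pivoting [8] do. With the entire matrix in view a complete cure exists, since Shah and Urschel [9] have shown that every nonsingular matrix has a row ordering with polynomial growth.

Here we determine what can be achieved in between. Let $p(n,b,\alpha)$ be the infimum of the probability that $|u_{nn}|>n^{1/2+\alpha}$ over all row pivoting rules that see $b$ columns ahead, with no limit on computation. For fixed $\alpha>0$, Theorems 1 and 2 give

$$
p(n,b,\alpha)=\exp\bigl(-\Theta(b\log^2n\,\log\log n)\bigr)
\quad\text{if}\quad \log^3n\le b\le\min\Bigl(n^{\alpha/2},\frac n{\log^2n}\Bigr). \tag{1}
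$$

In particular, for fixed $\alpha\ge2$, the lookahead needed to bring the probability down to $e^{-n}$ is of exact order $n/(\log^2n\,\log\log n)$.

Theorem 1 also applies to $\rho$, and to small $b$. For bounded $b$ it replaces the factor $\log n$ of [11] by $(\log\log t)^2$, for every rule at once. Theorem 3 shows that for $\rho$ and large $\alpha$, the exponent in the lower bound is right to within a factor $O(\log n\,\log\log n)$ throughout the range (1).

Three ingredients come from [13]: the formula for $u_{nn}$ in terms of a normal vector, the focus on the last few steps, and the device of "diabolical pivoting," a union bound over all the orderings a rule might produce. There the device shows that no ordering can do much harm. In section 3 we use it to show that no ordering can prevent harm. The plan of forcing growth during the last steps of elimination also appears in [11], with a different mechanism.

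## 2. Problem setting and the definition of "lookahead"

A *random* vector or matrix has independent $N(0,1)$ entries. Throughout, $A$ is a random $n\times n$ matrix with columns $a_1,\dots,a_n$, and arithmetic is exact. Almost surely all minors of $A$ are nonzero, so every ordering $p_1,\dots,p_n$ of the rows yields a factorization $PA=LU$. The growth factor $\rho$ is the largest absolute value of an entry arising during elimination, divided by $\max|a_{ij}|$.

*Definition.* A row pivoting rule has *lookahead* $b$ if for each $k$, the pivot row $p_k$ is a measurable function of the columns $a_j$ with $j\le k+b-1$ and of a random seed independent of $A$.

Partial pivoting has lookahead $1$, and the methods of [5, 8] with panels of width $b$ have lookahead $b$. No bound on the multipliers is assumed. Complete and rook pivoting interchange columns and are not covered.

Let $v$ be a unit vector orthogonal to $a_1,\dots,a_{n-1}$. The last row of $L^{-1}P$ is orthogonal to these columns and has the entry $1$ in position $p_n$. Hence

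$$
u_{nn}=v^Ta_n/v_{p_n}. \tag{2}
$$

Thus a rule discards rows one at a time, hoping to be left with a large entry of a vector $v$ that it does not yet know.

We write $\Pi_E$ for orthogonal projection onto $E$, and $E\ominus E'$ for the orthogonal complement of $E'$ in $E$. The rows of a matrix $X$ indexed by $S$ form $X_S$, and $X^+$ is the pseudoinverse. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Two estimates will be used repeatedly. A random $k\times l$ matrix $G$ satisfies [2, Theorem II.13]

$$
\Pr\bigl(\|G\|>\sqrt k+\sqrt l+x\bigr)\le e^{-x^2/2}\qquad(x>0). \tag{3}
$$

If $1\le j\le k\le l$ and $\nu=l-k+j\ge8$, then by Lemma 1 of the Appendix,

$$
\Pr(G\text{ has at least }j\text{ singular values}\le x)\le\Bigl(\frac{Ckx^2}{j\nu}\Bigr)^{j\nu/16}. \tag{4}
$$

## 3. First theorem: a lower bound for every rule

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose $t\ge\max(b,\log n,C)$ and $C(b+\log\log t)\log t\le n$. Then for every rule with lookahead $b$, the probability that $|u_{nn}|$ and $\rho$ both exceed $t\sqrt n$ is at least*

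$$
\exp\bigl(-C\,(b+\log\log t)\,\log^2t\,\log\log t\bigr).
$$

The idea is to generate the last columns of $A$ in two stages. We first draw a chain of subspaces, each with $d$ more dimensions than the columns will need. We then cut the chain down by $d$ random linear equations, whose coefficients are revealed gradually in response to the rule's choices. A union bound shows that the first stage leaves the rule no escape, and only the second stage requires luck.

*Proof.* We may take $t$ larger than any absolute constant. Set

$$
J=\lceil10\log_2t\rceil,\quad d=\lceil11\log_2(J+2)\rceil,\quad h=b-1+d,\quad m=9h,\quad r=h+Jm.
$$

The hypotheses give $r+b\le10hJ\le\min(n,t^{3/2})$.

*Step 1. Reduction to the last $r$ columns.* Let $H$ be the orthogonal complement of $a_1,\dots,a_{n-r}$, and let $f_p=\Pi_He_p$. Almost surely any $r$ of the vectors $f_p$ are independent.

The variable $\|f_p\|^2$ has a beta distribution, with $q$th moment $\prod_{j=0}^{q-1}\frac{r+2j}{n+2j}\le(\frac{r+2q}n)^q$. Markov's inequality with $q=\lceil t\rceil$ gives $\Pr(\|f_p\|^2>t^2/n)\le e^{-2t}$. Since $n\le e^t$, with probability at least $1/2$ we have

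$$
\|f_p\|\le t/\sqrt n\quad\text{for all }p. \tag{5}
$$

Condition on such a choice of $a_1,\dots,a_{n-r}$, on the seed, and on the components of the last $r$ columns orthogonal to $H$. Their components $g_1,\dots,g_r$ in $H$ are independent random vectors. We identify $H$ with $\mathbb R^r$.

The first $n-r-b+1$ pivots are now fixed, and $r+b-1$ rows remain. For $0\le i\le J$, let $R_i$ be the set of the last $r-im$ pivot rows, and put

$$
F_i=\operatorname{span}\{f_p:p\in R_i\},\qquad \dim F_i=r-im.
$$

By the definition of lookahead, $F_0,\dots,F_i$ are determined by $g_1,\dots,g_{b-1+im}$.

Call a chain $H=F_0\supset\dots\supset F_J$ *admissible* if it arises from some ordering of the remaining rows. A chain is specified by saying how many of the sets $R_i$ contain each row, so there are at most $(J+2)^{10hJ}$ admissible chains. They involve at most $2^{10hJ}$ different subspaces.

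*Step 2. A chain from which no ordering escapes.* Let $G$ be an auxiliary random $r\times r$ matrix, and let $w_1,\dots,w_r$ be its columns after Gram–Schmidt orthonormalization. Put $W_i=\operatorname{span}(w_1,\dots,w_{h+im})$, so that $W_J=H$. For an admissible chain define

$$
E_i=F_i\cap W_i\quad(0\le i\le J),\qquad \hat E_i=F_i\cap W_{i+1}\quad(0\le i<J).
$$

Almost surely these spaces have dimensions $h$ and $h+m$. Note that $E_0=W_0$, that $E_J=F_J$, and that $\hat E_i$ contains both $E_i$ and $E_{i+1}$. Define $r\times d$ matrices

$$
X_0=[w_1,\dots,w_d],\qquad X_{i+1}=\Pi_{E_{i+1}}X_i.
$$

We claim that with probability at least $1/2$, the following hold for *every* admissible chain.

(a) $\det(X_J^TX_J)\le2^{-dJ}$.

(b) For each unit vector $x\in H$ and each $0<i<J$, there is $x_i\in W_i$ with $x-x_i\in F_i$ and $\|x_i\|\le2^{101J}$.

For (a), fix a chain. By rotational invariance we may instead hold $G$ fixed and rotate the chain uniformly at random. Given $F_0,\dots,F_i$, the space $E_{i+1}=\hat E_i\cap F_{i+1}$ is then a uniformly distributed $h$-dimensional subspace of $\hat E_i$, and $\hat E_i$ contains the columns of $X_i$. So the conditional distribution of $\det(X_{i+1}^TX_{i+1})/\det(X_i^TX_i)$ is that of Wilks's ratio

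$$
\beta=\det(\Gamma_1^T\Gamma_1)/\det(\Gamma^T\Gamma),
$$

where $\Gamma$ is a random $(h+m)\times d$ matrix and $\Gamma_1$ consists of its first $h$ rows. This ratio depends only on the range of $\Gamma$, so it is independent of its denominator. Each determinant is a product of independent $\chi^2$ variables, and therefore

$$
\mathbb E\,\beta^h=\prod_{l=0}^{d-1}\prod_{j=0}^{h-1}\frac{h-l+2j}{h-l+2j+m}\le4^{-dh}.
$$

Thus $\mathbb E\det(X_J^TX_J)^h\le4^{-dhJ}$, and (a) fails for this chain with probability at most $2^{-dhJ}\le(J+2)^{-11hJ}$. The sum over all admissible chains is below $1/8$.

For (b), let $B$ be an orthonormal basis of $F_i^\perp$ and let $G_i$ consist of the first $h+im$ columns of $G$. Take $x_i=G_i(B^TG_i)^+B^Tx$. The matrix $B^TG_i$ is random of size $im\times(im+h)$. By (4), it has a singular value $\le2^{-100J}$ with probability at most

$$
(CJ\,2^{-200J})^{h/16}\le2^{-11hJ}.
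$$

The sum over all possible $F_i$ is below $1/8$. Also $\|G\|\le3r\le2^J$ with probability at least $7/8$, by (3). This proves the claim.

*Step 3. Generating the columns.* Let $\Phi$ be a random $d\times r$ matrix independent of $G$, and put

$$
V_i=W_i\cap\ker\Phi,\qquad \dim V_i=b-1+im.
$$

Choose orthonormal bases of $V_0$, $V_1\ominus V_0$, …, $V_J\ominus V_{J-1}$ and $V_J^\perp$, uniformly and independently, and list them as the columns of $Q$. The distribution of $Q$ is invariant under left multiplication by orthogonal matrices, so it is Haar measure.

Let $T$ be the triangular QR factor, with positive diagonal, of another independent random $r\times r$ matrix. Then $QT$ is a random matrix, so we may take $[g_1,\dots,g_r]=QT$. In (2), the vector $v$ is now the last column of $Q$, and $v^Ta_n=T_{rr}$.

Condition on a $G$ satisfying (a) and (b), and on a $T$ with $T_{rr}\ge1$. Together these have probability at least $1/8$. Reveal the remaining randomness in rounds $i=0,\dots,J$, where round $i$ reveals $\Phi$ on $W_i$ and the columns of $Q$ lying in $V_i$. After round $i$, the vectors $g_1,\dots,g_{b-1+im}$ are known, and hence so are the rule's spaces $F_0,\dots,F_i$. The vectors $\Phi w_l$ with $l>h+im$ are still independent random $d$-vectors.

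*Step 4. Steering.* From now on $F_i$, $E_i$ and $X_i$ refer to the chain that the rule actually produces. Let $Z_i=\hat E_i\ominus E_i$. Since $\hat E_i\cap W_i=E_i$, we have a direct sum $W_{i+1}=W_i\oplus Z_i$, in general not orthogonal. We may therefore define a linear map $\Psi:H\to\mathbb R^d$ by

$$
\Psi=X_0^T\text{ on }W_0,\qquad \Psi=0\text{ on }Z_0,\dots,Z_{J-1}.
$$

The crucial point is that $\Psi$ is known on $W_{i+1}$ after round $i$, one round before $\Phi$ is.

By induction,

$$
\Psi=X_i^T\text{ on }E_i\ \ (i\le J)\quad\text{and on }\hat E_i\ \ (i<J). \tag{6}
$$

Indeed, the identity extends from $E_i$ to $\hat E_i$ because both maps vanish on $Z_i$. It then passes to $E_{i+1}$ because $X_i^Tx=X_{i+1}^Tx$ for $x\in E_{i+1}$.

To bound $\Psi$, let $x$ be a unit vector, take the $x_i$ of (b), and put $x_0=0$ and $x_J=x$. Each difference $x_{i+1}-x_i$ lies in $F_i\cap W_{i+1}=\hat E_i$. Since $\|X_i\|\le1$, (6) gives $\|\Psi x\|\le2J\,2^{101J}$. Hence $\|\eta\Psi\|\le1$ for $\eta=2^{-102J}$.

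Put $\delta=2^{-J/2}$ and $\varepsilon=\eta\delta/(2r)$. Consider the event that for every $l$, each entry of $\Phi w_l$ is within $\varepsilon$ of the corresponding entry of $\eta\Psi w_l$. Each target lies in $[-1,1]$ and is known before the round in which the entry is drawn. A standard normal variable comes within $\varepsilon$ of such a target with probability at least $\varepsilon/10$. So the event has probability at least $(\varepsilon/10)^{dr}$, and it implies

$$
\|\eta^{-1}\Phi-\Psi\|\le\delta/2.
$$

Suppose it occurs. By (a), there is a unit vector $y$ with $\|X_Jy\|\le\delta$. By (6), the projections of $\Psi^Ty$ onto $W_0$ and $F_J$ are $X_0y$ and $X_Jy$. Consequently $z=\eta^{-1}\Phi^Ty$ satisfies $\|z\|\ge1/2$ and $\|\Pi_{F_J}z\|\le3\delta/2$. Moreover $z$ is orthogonal to $\ker\Phi=V_J$. Normalizing $z$, we obtain a unit vector $v_*\in V_J^\perp$, known after round $J$, with $\|\Pi_{F_J}v_*\|\le3\delta$.

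*Step 5. The last columns.* After round $J$, the vector $v$ is uniform on the unit sphere of the $d$-dimensional space $V_J^\perp$. This sphere has a $\delta$-net of at most $(3/\delta)^d$ points, so $\|v-v_*\|\le\delta$ with probability at least $(\delta/3)^d$.

Whatever the rule does from here on, $f_{p_n}\in F_J$. By (5) and $\delta\le t^{-5}$,

$$
|v_{p_n}|=|v^Tf_{p_n}|\le4\delta\,t/\sqrt n\le4t^{-4}/\sqrt n.
$$

By (2), we conclude that $|u_{nn}|>t^3\sqrt n$ with probability at least

$$
\tfrac1{16}\,(\varepsilon/10)^{dr}(\delta/3)^d\ge\exp(-CdhJ^2).
$$

This has the form stated in the theorem, and it exceeds $e^{-t^2}$ for large $t$. The probability that $\max|a_{ij}|>t^2$ is at most $n^2e^{-t^4/2}\le e^{2t-t^4/2}$, which is less than half as large. Removing that event gives $\rho>t\sqrt n$ as well. ∎

## 4. Second theorem: a matching rule for the final entry of $U$

The factor $\log\log t$ entered Theorem 1 through a union bound, and one might expect it to be removable. Our second theorem shows that a good rule really can gain this factor.

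**Theorem 2.** *For every $\alpha>0$ there is $c_\alpha>0$ such that the following holds for all sufficiently large $n$. If $\log^3n\le b\le\min(n^{\alpha/2},n/\log^2n)$, then some deterministic rule with lookahead $b$ satisfies*

$$
\Pr\bigl(|u_{nn}|>n^{1/2+\alpha}\bigr)\le\exp(-c_\alpha\,b\log^2n\,\log\log n).
$$

Together with Theorem 1 for $t=n^\alpha$, this proves (1).

*Proof.* Write

$$
\ell=\log n,\qquad\lambda=\log\log n,\qquad\theta=n^{\alpha/20},\qquad K=\lceil\ell\lambda\rceil,
$$

and let $m$ now be the largest multiple of $4$ with $2m\le b$. Call a probability *negligible* if it is at most $\exp(-\omega m\ell^2\lambda)$, where $\omega\to\infty$ with $n$. By the hypotheses on $b$, the quantities $e^{-cm^2/\lambda}$, $e^{-cn\ell}$ and $e^{-cm\theta}$ are all negligible. A negligible probability stays negligible under a union bound over all sets of at most $3\ell\lambda m$ rows.

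*The rule.* For $0\le j\le K$, put $r_j=1+jm$ and let $H_j$ be the orthogonal complement of $a_1,\dots,a_{n-r_j}$. If $B$ is an orthonormal basis of a subspace $H\subset\mathbb R^n$ and $R$ is a set of at least $\dim H$ rows, define

$$
F(H,R)=\sqrt n\,B_R,\qquad\tau(H,R)=\|F(H,R)^+\|_F^2.
$$

The singular values of $F(H,R)$ do not depend on the basis. Almost surely all the matrices $F(H_j,R)$ have full column rank.

The rule chooses sets $R_K\supset\dots\supset R_0$ of surviving rows, with $|R_j|=r_j+m$.

1. Use the rows in their given order until $r_K+m$ remain. These form $R_K$.
2. For $j=K-1,\dots,0$, choose $R_j\subset R_{j+1}$ to minimize $\tau(H_j,R_j)$. The $m$ discarded rows are the next pivots.
3. Among the $m+1$ rows of $R_0$, keep until last one for which $|v_p|$ is largest.

The first pivot of round $j$ has number $n-r_j-2m+1$, and the round uses columns up to $n-r_j$. So the lookahead is at most $2m\le b$, and this suffices for the last stage too.

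Write $\tau_j=\tau(H_j,R_j)$. Since $H_0$ is spanned by $v$, we have $1/\tau_0=n\sum_{p\in R_0}v_p^2$, and (2) gives

$$
u_{nn}^2\le n(m+1)\,\tau_0\,(v^Ta_n)^2. \tag{7}
$$

*Two properties that survive diabolical pivoting.* Except with negligible probability, the following hold for every $j<K$ and every set $R$ of $r_j+2m$ rows.

(i) The sum of $\sigma^{-2}$ over all but the $m/2$ smallest singular values $\sigma$ of $F(H_{j+1},R)$ is at most $\theta$.

(ii) If $j\ge\sqrt\ell$, the null space of $F(H_j,R)^T$ has the property stated in Lemma 2 of the Appendix.

It is enough to check these for fixed $j$ and $R$. Then the null space in (ii) is a uniformly distributed $2m$-dimensional subspace, and Lemma 2 applies.

For (i), put $r=r_{j+1}$ and represent the basis of $H_{j+1}$ as $G(G^TG)^{-1/2}$, with $G$ random of size $n\times r$. By (3), $\|G\|^2\le n\ell$ except with negligible probability. By (4), the $i$th smallest singular value of $G_R$ is at least $ci/\sqrt r$ except with probability $e^{-i^2}$. The sum of these probabilities over $i>m/2$ is negligible. The sum in (i) is therefore at most $C\ell r/m\le\theta$.

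*Reading $m$ new columns.* This step follows the analysis of the randomized range finder [6]; compare also [15, Lemma 4.5]. Condition on the first $n-r_{j+1}$ columns. Choose the basis of $H_{j+1}$ so that $F=F(H_{j+1},R_{j+1})$ has orthogonal columns, with lengths $s_1\le s_2\le\cdots$.

In this basis, the projections of the next $m$ columns of $A$ form a random $r_{j+1}\times m$ matrix $\Omega$, and $H_j$ corresponds to $\ker\Omega^T$. Thus $F'=F(H_j,R_{j+1})$ is the restriction of $F$ to $\ker\Omega^T$. By (3), we may assume $\|\Omega\|^2\le m\theta$ in every round.

Let $\Omega_1$ consist of the first $m/2$ rows of $\Omega$, and $\Omega_2$ of the rest. Define $d_j$ to be the number of singular values of $\Omega_1$ that are at most $\theta^{-1/2}$. By (4),

$$
\Pr(d_j\ge d\mid\text{earlier columns})\le(C/\theta)^{dm/32}\le\theta^{-dm/40}. \tag{8}
$$

Suppose $y=(y_1,y_2)\in\ker\Omega^T$ and $y_1$ is orthogonal to the corresponding $d_j$ left singular vectors of $\Omega_1$. From $\Omega_1^Ty_1=-\Omega_2^Ty_2$ we get $\|y\|^2\le2m\theta^2\|y_2\|^2$. If in addition the first $i-1$ entries of $y_2$ vanish, then $\|Fy\|\ge s_{m/2+i}\|y_2\|$.

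These conditions have codimension at most $d_j+i-1$ in $\ker\Omega^T$. By the minimax principle, the square of the $(d_j+i)$th smallest singular value of $F'$ is at least $s_{m/2+i}^2/(2m\theta^2)$.

Put $X=(F'^+)^T$. Interlacing gives $\|X\|_F^2\le\tau_{j+1}$. By (i), truncating the singular value decomposition of $X$ gives

$$
X=X'+X'',\qquad\operatorname{rank}X'\le d_j,\qquad\|X'\|_F^2\le\tau_{j+1},\qquad\|X''\|_F^2\le2m\theta^3. \tag{9}
$$

*Discarding $m$ rows.* Let $\mathcal N=\ker F'^T$. Suppose the columns of $\Delta$ lie in $\mathcal N$, and $\Delta_S=X_S$ for a set of rows $S$. Then $(X-\Delta)^T$ is a left inverse of $F'$ that does not use the rows in $S$. The pseudoinverse is the left inverse of least Frobenius norm, and the columns of $X$ are orthogonal to $\mathcal N$. Hence

$$
\tau(H_j,R_{j+1}\setminus S)\le\|X\|_F^2+\|\Delta\|_F^2. \tag{10}
$$

For a single row $p$, we can achieve $\|\Delta\|_F^2=\|X_p\|^2/(\Pi_{\mathcal N})_{pp}$. For some $p$ this is at most $\|X\|_F^2/\dim\mathcal N$. Discarding $m$ rows one at a time therefore multiplies $\tau$ by at most $\prod_{k=m+1}^{2m}(1+1/k)<2$. This is the greedy removal argument of [1, 3]. It gives, in every round,

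$$
\tau_j\le2\tau_{j+1},\qquad\text{and}\qquad\tau_j\le m\theta^4\ \text{ if }d_j=0. \tag{11}
$$

For $j\ge\sqrt\ell$ we can do better. With an absolute constant $C_1\ge1$,

$$
\tau_j\le(1+C_1d_j/\lambda)\,\tau_{j+1}+m\theta^4. \tag{12}
$$

If $1\le d_j\le\lambda$, this follows from (ii), (9) and (10). Otherwise it follows from (11).

*Conclusion.* Let $D=d_0+\dots+d_{K-1}$ and $\kappa=\min(\frac12,\frac{\alpha}{20C_1})$. By (8), the conditional expectation of $\theta^{md_j/80}$ is at most $2$. Therefore

$$
\Pr(D>\kappa\ell\lambda)\le2^K\theta^{-\kappa m\ell\lambda/80}=\exp\bigl(K\log2-\kappa\alpha\,m\ell^2\lambda/1600\bigr),
$$

which is of the required size.

If $D\le\kappa\ell\lambda<K$, then some $d_j$ is zero. Starting from that round and iterating (11) and (12), we find

$$
\tau_0\le2^{\sqrt\ell+1}e^{C_1D/\lambda}Km\theta^4\le m\theta^6.
$$

Finally, $(v^Ta_n)^2\le m\theta$ except with negligible probability. By (7), $u_{nn}^2\le nb^3\theta^7<n^{1+2\alpha}$. ∎

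## 5. Third theorem and conjecture: the growth factor $\rho$

The rule of Theorem 2 protects only the corner entry. For $\rho$ we have a weaker converse to Theorem 1, which still shows that the linear dependence of the exponent on $b$ is right up to logarithmic factors.

**Theorem 3.** *There is an absolute constant $C$ such that for all sufficiently large $n$ and $8\le b\le n$, some rule with lookahead $b$ satisfies $\Pr(\rho>n^C)\le n^{-b}$.*

*Proof.* We use the result of Shah and Urschel [9] that the rows of any nonsingular matrix can be ordered so that the growth factor is bounded by a fixed polynomial in the dimension.

Divide the columns into panels of width $b$, the first possibly narrower. Consider a panel other than the last, ending at column $k$. Let $B$ be the leading $(k+b)\times k$ block of $A$, and $S$ the set of earlier pivot rows. Choose the new pivot rows $S'$ among the other rows of $B$ to maximize $|\det B_{S\cup S'}|$. In every panel, including the last, order the new pivot rows by applying [9] to the square pivot block $Z$ of the current Schur complement.

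By induction $S\subset\{1,\dots,k\}$, so there are at most $n^b$ possibilities for $S$. Unless $S$ is empty, $B_S$ has size $(k-b)\times k$. By (3), (4) and a union bound, the following all hold except with probability $n^{-b}$: every possible $B$ and $B_S$ has smallest singular value at least $n^{-30}$, $\|A\|\le n$, and $\max|a_{ij}|\ge1$.

Let $V$ be an orthonormal basis of $\ker B_S$. By maximality and Cramer's rule, each row of $BV$ is a combination of the rows of $B_{S'}V$ with coefficients in $[-1,1]$. So the smallest singular value of $B_{S'}V$ is at least $n^{-31}$. In an orthonormal basis extending $V$, the matrix $B_{S\cup S'}$ is block triangular, and hence its inverse has norm $n^{O(1)}$.

It follows that the Schur complements at panel boundaries have norm $n^{O(1)}$. This settles the last panel, where the Schur complement is $Z$ itself. In the other panels, $Y=Z^{-1}$ is a submatrix of $B_{S\cup S'}^{-1}$. For each leading block $Z_{11}$, with Schur complement $Z/Z_{11}$, we have

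$$
Z_{11}^{-1}=Y_{11}-Y_{12}\,(Z/Z_{11})\,Y_{21}.
$$

The right side has norm $n^{O(1)}$ by the choice of ordering. So all entries produced within the panel are $n^{O(1)}$ too. ∎

We expect Theorem 1 to give the true rate for $\rho$, but we have not proved this.

**Conjecture.** *For sufficiently large fixed $\alpha$, Theorem 2 holds with $\rho$ in place of $|u_{nn}|$.*

## 6. Discussion

The proofs suggest a reading of the exponent in (1). A rule with lookahead $b$ can hold the growth of $\tau$ to a constant factor every $b$ steps, so an accident must last about $b\log n$ steps. At each step, a new column must miss each growing direction, at a cost of about $\log n$ in the exponent. Finally, about $\log\log n$ directions must grow together, since with fewer the rule can find rows whose removal does little harm.

Some questions remain. We have no matching upper bound for $b<\log^3n$, and we do not know whether the factors $\log\log n$ are needed for the best rule with bounded lookahead. The rule of Theorem 2 uses exhaustive search and is not offered as a practical method. The constants are large, so the results say nothing quantitative about the dimensions of everyday computation.

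Nor do they cast doubt on the reliability of Gaussian elimination, for the probabilities in question are tiny. What they show is that the gap between superpolynomial and exponential rarity is shared by every row pivoting rule that works on a few columns at a time.

## Appendix

The first lemma is a weak rectangular form of a theorem of Szarek [12]. We include a short proof.

**Lemma 1.** *Let $G$ be a random $k\times l$ matrix, with $1\le j\le k\le l$ and $\nu=l-k+j\ge8$. Then (4) holds for all $x>0$.*

*Proof.* Delete the last $\lfloor j/2\rfloor$ rows of $G$ to obtain $G'$, and put $i=\lceil j/2\rceil$. If $G$ has $j$ singular values $\le x$, then by interlacing $G'$ has $i$ of them. In that case the sum $\Sigma$ of the principal $i\times i$ minors of $(G'G'^T)^{-1}$ is at least $x^{-2i}$.

Each such minor is a ratio of Gram determinants. By Gram–Schmidt, it is the reciprocal of a product of $i$ independent $\chi^2$ variables, each with at least $l-k+\lfloor j/2\rfloor+1\ge\nu/2$ degrees of freedom. For $q=\nu/8\ge1$ and $\mu\ge\nu/2$,

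$$
\mathbb E(\chi_\mu^2)^{-q}=2^{-q}\,\Gamma(\mu/2-q)/\Gamma(\mu/2)\le(C/\nu)^q.
$$

Minkowski's inequality gives $(\mathbb E\,\Sigma^q)^{1/q}\le\binom ki(C/\nu)^i\le(Ck/(j\nu))^i$. By Markov's inequality, the probability in (4) is at most $(Ckx^2/(j\nu))^{iq}$. Since $iq\ge j\nu/16$, this proves (4) when the base is at most $1$, and otherwise (4) is trivial. ∎

The second lemma is the source of the factor $\log\log n$ in Theorem 2. We keep the notation $\ell$, $\lambda$, $m$ of section 4, so that $m\ge\ell^3/3$ and $n$ is large.

We need the restricted invertibility theorem of Spielman and Srivastava [10] in the following case. If $V$ is a $k\times l$ matrix with orthonormal columns and $0<\epsilon<1$, then some $\lfloor\epsilon^2l\rfloor$ of its rows form a matrix of full row rank whose singular values are all at least $(1-\epsilon)\sqrt{l/k}$.

**Lemma 2.** *Let $\sqrt\ell\,m\le M\le3\ell\lambda m$, and let $\mathcal N$ be a uniformly distributed $2m$-dimensional subspace of $\mathbb R^M$. Except with probability $e^{-cm^2/\lambda}$, the following holds. For every $1\le d\le\lambda$ and every matrix $X=X'+X''$ with $M$ rows and $\operatorname{rank}X'\le d$, there are a set $S$ of $m$ rows and a matrix $\Delta$ with columns in $\mathcal N$ such that $\Delta_S=X_S$ and*

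$$
\|\Delta\|_F^2\le C\,\frac d\lambda\,\|X'\|_F^2+C\,\frac Mm\,\|X''\|_F^2.
$$

*Proof.* Take $\mathcal N$ to be the range of a random $M\times2m$ matrix $G$. We establish two properties, using the bound $\Pr(\chi_k^2>4k)\le e^{-k/2}$.

*Interpolation. Every set $I$ of $2m$ rows contains a set $S$ of $m$ rows such that each $z\in\mathbb R^S$ extends to a vector of $\mathcal N$ with squared norm at most $C(M/m)\|z\|^2$.*

Except with probability $e^{-Mm}$ we have $\|G\|_F^2\le8Mm$, so at most $m/4$ singular values of $G$ exceed $\sqrt{32M}$. By (4), except with probability $2^Me^{-m^2}$, every $G_I$ has fewer than $m/4$ singular values $\le c\sqrt m$.

For each $I$ there is then a subspace of dimension $3m/2$ on which $\|Gy\|^2\le C(M/m)\|G_Iy\|^2$. Its image under $G_I$ is a subspace of $\mathbb R^I$ of the same dimension. Apply restricted invertibility with $\epsilon^2=2/3$ to an orthonormal basis of this image. We obtain $S\subset I$ with $|S|=m$ such that each $z\in\mathbb R^S$ extends to a vector $G_Iy$ of the image with norm at most $C\|z\|$. Then $Gy$ is the required extension.

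*Matching. For every integer $1\le d\le\lambda$ and every $M\times d$ matrix $Y$ with $\|Y\|_F^2\le M\lambda/4$, some $d$ columns of $G$ form a matrix $G'$ such that $\|G'\|_F^2\le4Md$, and $\|G'_p-Y_p\|\le3\sqrt d$ for at least $2m$ rows $p$.*

Rounding toward zero moves each row of $Y$ by at most $\sqrt d$. So it suffices to treat integer matrices $Y$, with $2\sqrt d$ in place of $3\sqrt d$. Their number is at most

$$
e^{M\lambda/4}\Bigl(\sum_{k\in\mathbb Z}e^{-k^2}\Bigr)^{Md}\le e^{2M\lambda}.
$$

Fix one of them. At least half its rows $y$ satisfy $\|y\|^2\le\lambda/2$. For such a row and a random $d$-vector $g$, the symmetry of the ball gives

$$
\Pr\bigl(\|g-y\|\le2\sqrt d\bigr)\ge e^{-\|y\|^2/2}\Pr\bigl(\|g\|\le2\sqrt d\bigr)\ge\tfrac34\,\ell^{-1/4}.
$$

For a given block of $d$ columns, the expected number of matching rows is therefore at least $\frac38M\ell^{-1/4}\ge4m$. By Chernoff's inequality, the block fails one of the two requirements with probability at most $e^{-m/2}+e^{-Md/2}\le e^{-m/4}$.

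There are at least $m/\lambda$ disjoint blocks, and all of them fail with probability at most $e^{-m^2/(4\lambda)}$. Since $M\lambda=o(m^2/\lambda)$, this survives the union bound over $Y$ and $d$.

We now combine the two properties. If $X'=0$, interpolation alone suffices. Otherwise we may assume that $X'$ has rank exactly $d$, and write $X'=\beta YV^T$, where $V$ has $d$ orthonormal columns, $\|Y\|_F^2=M\lambda/4$, and $\beta^2=4\|X'\|_F^2/(M\lambda)$.

Take $G'$ and a set $I$ of $2m$ matching rows, and let $S\subset I$ be given by interpolation. The matrix $\Delta_1=\beta G'V^T$ has columns in $\mathcal N$, and

$$
\|\Delta_1\|_F^2\le16\,\frac d\lambda\,\|X'\|_F^2,\qquad
\|(X'-\Delta_1)_S\|_F^2\le36\,\frac mM\,\frac d\lambda\,\|X'\|_F^2.
$$

Extend the columns of $(X-\Delta_1)_S$ by interpolation to obtain $\Delta_2$. Then $\Delta=\Delta_1+\Delta_2$ has the required properties. ∎
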